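# Kernel Matrices at Large Length Scales on Non-compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, the kernel matrices of a Gaussian process become singular as its length scale grows. On non-compact symmetric spaces, the correlation between two distinct points is known to stay away from one. We ask whether this persists for many points, and at what rate. On hyperbolic space, we prove that kernel matrices of separated points have condition number polynomial in the number of points, with a single bound for all square-integrable stationary kernels. On every symmetric space of non-compact type, we prove a bound for heat and Matérn kernels which is uniform as the length scale tends to infinity, and which is polynomial for points that fill a ball. This includes unit-determinant positive definite matrices. Polynomial growth cannot be avoided, however large the separation.

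## 1 Introduction

Azangulov, Smolensky, Terenin and Borovitskiy (2024) developed heat and Matérn Gaussian processes on non-compact symmetric spaces, such as hyperbolic space and spaces of positive definite matrices. They observed that every square-integrable stationary kernel of unit variance is bounded by the zonal spherical function $\pi^{(0)}$. As its length scale grows, the heat kernel converges to this function rather than to a constant.

This limits what such priors can express, but it also says that $2\times2$ kernel matrices stay invertible. We ask what happens for larger matrices: *does the geometry alone control their conditioning, whatever the length scale?* A bound on pairwise correlations cannot settle this, since $\pi^{(0)}$ is not even square-integrable.

We show that it does. Theorem 4 treats all symmetric spaces of non-compact type, and bounds the smallest eigenvalue below by an exponential in the diameter of the data. Theorem 12 treats hyperbolic space, where it gives a polynomial bound in the number of points, for all separated data and all square-integrable kernels at once. Theorem 11 shows that both rates are optimal up to the value of the exponent.

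**Notation.** For a finite set $Z$, let $\mathbf K_Z$ be its kernel matrix and $\sigma_{\min}(\mathbf K_Z)$ the smallest eigenvalue. Kernels have unit variance, so the largest eigenvalue lies in $[1,|Z|]$. A set is *$\delta$-separated* if distinct points are at distance at least $\delta$, and *$r$-dense* if it meets every closed ball of radius $r$. Positive constants $c,C$ may change from line to line.

### 1.1 Kernel Matrices and the Flat Limit

Classical lower bounds on $\sigma_{\min}$ use the size of the spectral density up to frequencies of order $1/\delta$ (Narcowich and Ward, 1991; Schaback, 1995). Terenin et al. (2024) use separation to obtain numerically stable Gaussian process models for a given kernel. These bounds vanish as the length scale grows, and in Euclidean space they must. That regime, called the *flat limit*, is analyzed by Driscoll and Fornberg (2002), Barthelmé and Usevich (2021) and Barthelmé et al. (2023). On symmetric spaces, Said et al. (2026) study the qualitative property of universality for individual kernels.

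### 1.2 Interpolation by Eigenfunctions

The spectral measure of $\pi^{(0)}$ is a single atom. A uniform bound therefore requires interpolating data by eigenfunctions of one fixed frequency. For holomorphic functions on the disk, interpolation is well understood (Carleson, 1958; Seip, 1993), and finite problems are solved by Blaschke products. Eigenfunctions cannot be multiplied, an obstacle familiar from harmonic interpolation in higher dimensions (Carleson and Garnett, 1975). We replace products of functions by products in the enveloping algebra.

## 2 Stationary Kernels on Symmetric Spaces

Let $G$ be a connected semi-simple Lie group with finite center and no compact factors, and let $H$ be a maximal compact subgroup. Put $X=G/H$, $o=eH$ and $n=\dim X$. Let $G=NAH$ be an Iwasawa decomposition, with Weyl group $W$, closed positive chamber $\mathfrak a_+$ and half-sum of positive roots $\rho$. Let $M$ be the centralizer of $A$ in $H$, and give $B=H/M$ its invariant probability measure.

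For $\lambda\in\mathfrak a^*$, let $T_\lambda$ be the unitary spherical principal series on $L^2(B)$. For $x=go$ put $v_x=T_\lambda(g)1$, suppressing $\lambda$. These are the plane waves used as random features by Azangulov et al. (2024), and $\pi^{(\lambda)}(x,y)=\langle v_x,v_y\rangle$. We abbreviate $\pi^{(0)}(y)=\pi^{(0)}(y,o)=\int_B|v_y|$.

**Definition 1.** A kernel is *tempered* if $k=\int_{\mathfrak a^*}\pi^{(\lambda)}\,\mathrm d\mu_k(\lambda)$ for a probability measure $\mu_k$.

This includes $\pi^{(0)}$ and all continuous square-integrable stationary kernels (Azangulov et al., 2024, Section 3.1). For tempered kernels,
$$
\sum_{x,y\in Z}c_x\overline{c_y}\,k(x,y)=\int_{\mathfrak a^*}\Big\|\sum_{x\in Z}c_xv_x\Big\|^2\mathrm d\mu_k(\lambda),\tag{1}
$$
so we can work with one frequency at a time.

The complex enveloping algebra $U$ of $\mathfrak g$ acts on $B$ by differential operators. Let $U_l$ be its elements of degree at most $l$. Let $\Omega\ge0$ be the Casimir operator of $H$, which is elliptic on $B$, and let $\mathcal F_t$ be the sum of its eigenspaces with eigenvalue at most $t^2$. Then $V_o=\bigcup_t\mathcal F_t$ is the space of $H$-finite functions. For $x=go$, put
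$$
\Omega_x=\operatorname{Ad}(g)\Omega,\qquad V_x=T_\lambda(g)V_o,\qquad |Y|_x=|\operatorname{Ad}(g^{-1})Y|,
$$
where $|\cdot|$ is the Euclidean norm on $\mathfrak g$ defined by the Killing form and the Cartan involution.

**Result 2.** Let $\lambda\in\mathfrak a^*$.

(a) Each $V_x$ is a simple $U$-module.

(b) There are $R,C$, depending on $\lambda$, such that $\|\psi\|\le Ce^t\sup_{\operatorname{dist}(o,x)\le R}|\langle v_x,\psi\rangle|$ for all $t\ge 0$ and $\psi\in\mathcal F_t$.

(c) For $Y\in\mathfrak a_+$, we have $\pi^{(0)}(\exp(Y)o)\le C(1+|Y|)^Ce^{-\rho(Y)}$.

*Proof.* Part (a) is due to Kostant (1969), and (c) to Harish-Chandra (1958). By Kashiwara et al. (1978), the Poisson transform is a continuous bijection from the hyperfunctions on $B$ onto the corresponding space of joint eigenfunctions on $X$. Both are Fréchet spaces, the latter under locally uniform convergence. Since $\|e^{-\sqrt\Omega}\psi\|$ is a continuous norm on the former, the open mapping theorem gives (b). ∎

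Both of our lower bounds come from weighted diagonal dominance.

**Lemma 3.** Let $Z$ be finite. Suppose that weights $w_x>0$ and functions $u_x(y)=\langle v_y,\psi_x\rangle$, with $\|\psi_x\|\le C$, satisfy
$$
u_x(x)=1,\qquad\sum_{y\in Z\setminus\{x\}}|u_x(y)|\,w_y\le\frac{w_x}2\qquad(x\in Z).
$$
Then every $F=\sum_{y\in Z}c_yv_y$ satisfies $|c_x|\le2C\,(w_x/\min_Zw)\,\|F\|$.

*Proof.* Let $x$ maximize $|c_x|/w_x$. Then $C\|F\|\ge|\langle F,\psi_x\rangle|\ge|c_x|/2$, so the maximum is at most $2C\|F\|/\min_Zw$. ∎

## 3 Lower Bounds for Kernel Matrices

Our general bound depends on the kernel only through the mass it gives to a bounded set of frequencies.

**Theorem 4.** For all $\delta,\Lambda>0$ there are $c,\alpha>0$, depending only on $X,\delta,\Lambda$, with the following property. If $Z\subset X$ is finite and $\delta$-separated, $k$ is tempered, and $\theta=\mu_k(\{|\lambda|\le\Lambda\})$, then
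$$
\sigma_{\min}(\mathbf K_Z)\ge c\,\theta\,e^{-\alpha\operatorname{diam}Z},\qquad\det\mathbf K_Z\ge(c\,\theta)^{|Z|}.
$$

We build the functions of Lemma 3 from two operators. The first removes all points within a distance $L$. The second suppresses distant points, and is raised to a power so high that the cost of the first becomes negligible. Throughout this section, $|\lambda|\le\Lambda$.

### 3.1 Removing Nearby Points

**Proposition 5.** For all $\delta,L,\Lambda$ there are an integer $l$ and a bounded subset of $U_l$ with the following property. For every $|\lambda|\le\Lambda$ and every $\delta$-separated $Z\ni o$, this subset contains an $\mathcal L$ such that
$$
\mathcal Lv_o=v_o,\qquad\mathcal Lv_y=0\quad\text{for all }y\in Z\text{ with }0<\operatorname{dist}(o,y)\le L.
$$

*Proof.* We use polynomials in the operators $\Omega_y$. See Appendix A. ∎

### 3.2 Suppressing Distant Points

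Say that $z$ lies *between* $x$ and $y$ if $z=go$, $x=g\exp(-Y')o$ and $y=g\exp(Y'')o$ for some $g\in G$ and $Y',Y''\in\mathfrak a_+$. This is a version of the diamonds of Kapovich, Leeb and Porti (2017). The next lemma lets us measure derivatives from any such point. Its proof moves positive and negative root vectors to opposite sides of the inner product, a standard device in the study of matrix coefficients (Casselman and Miličić, 1982).

**Lemma 6.** If $z$ lies between $x$ and $y$, then for all $j\ge1$ and $Y_1,\dots,Y_j\in\mathfrak g$,
$$
|\langle Y_1\cdots Y_jv_y,v_x\rangle|\le(Cj)^j\,|Y_1|_z\cdots|Y_j|_z .
$$

*Proof.* Appendix A. ∎

We therefore want an operator which is small somewhere between any two distant points. Let $\omega_1,\omega_2,\dots$ be the unit vectors along the edges of $\mathfrak a_+$.

**Proposition 7.** There are $\eta\in\mathfrak a^*$, an even integer $q\ge2$ and an element $D\in U$ such that:

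(a) $D$ is the symmetrization of a real homogeneous element of degree $q$ in the symmetric algebra of $\mathfrak g$;

(b) $\operatorname{Ad}(N)$ fixes $D$, and $\operatorname{Ad}(\exp Y)D=e^{\eta(Y)}D$ for $Y\in\mathfrak a$;

(c) $(w\eta)(\omega_j)\ne0$ for all $w\in W$ and all $j$;

(d) $D$ acts on $B$ as a differential operator of order exactly $q$.

*Proof.* Appendix A. ∎

By (a), $D$ is symmetric on smooth functions. Define $\beta(g\exp(Y)o)=-\eta(Y)$ for $g\in N$ and $Y\in\mathfrak a$. This function is Lipschitz, and $NA$ changes it only by additive constants. By (b),
$$
D=e^{\beta(go)}\operatorname{Ad}(g)D\qquad(g\in NA).\tag{2}
$$
In higher rank, $\beta$ can be constant along an entire geodesic. Condition (c) restores a form of strict convexity.

**Lemma 8.** There are $c_1,C>0$ such that between any $x$ and $y$ lies a point $z$ with
$$
\beta(z)\le\tfrac12\big(\beta(x)+\beta(y)\big)-c_1\operatorname{dist}(x,y)+C.
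$$

*Proof.* Appendix A. ∎

Finally, powers of $D$ attain the factorial growth allowed by Lemma 6.

**Proposition 9.** For every $\lambda$ there is $c>0$ such that $\|D^mv_o\|>(cm)^{qm}$ for all large $m$.

*Proof.* Appendix A. ∎

### 3.3 Combining the Two Operators

*Proof of Theorem 4.* Fix $|\lambda_0|\le\Lambda$, and first take $\lambda=\lambda_0$. Let $x\in Z$. After translating by $NA$, we may assume $x=o$. Take $\mathcal L$ from Proposition 5, with $L$ chosen below, and put
$$
u(y)=\frac{\langle D^{2m}\mathcal Lv_y,v_o\rangle}{\|D^mv_o\|^2}.
$$
Then $u(o)=1$, and $u$ vanishes at the other points of $Z$ within distance $L$.

Let $t=\operatorname{dist}(o,y)$, and take $z$ from Lemma 8. Vectors in $\mathfrak a_+$ have non-negative inner products, so $\operatorname{dist}(o,z)\le t$ and $|Y|_z\le e^{Ct}|Y|$. We use this for the factors of $\mathcal L$, and use (2) with $go=z$ for each factor $D$. Lemma 6 and Proposition 9 give
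$$
|u(y)|\le(cm)^{-2qm}\big(C(2qm+l)\big)^{2qm+l}\big(Ce^{\beta(z)}\big)^{2m}\,C_L\,e^{Clt},
$$
where only $l$ and $C_L$ depend on $L$. The powers $m^{2qm}$ cancel. By Lemma 8 there is a constant $C_1$, *independent of $L$*, such that for all $m$ sufficiently large in terms of $L$,
$$
|u(y)|\le\exp\big(m\beta(y)+C_1m-c_1mt\big).
$$
Choose $L=2C_1/c_1$. For $t>L$ we obtain $|u(y)|e^{-m\beta(y)}\le e^{-c_1mt/2}$. A ball of radius $t$ contains at most $Ce^{Ct}$ points of $Z$. We can therefore fix $m$, independently of $Z$, so that these terms sum to at most $1/2$.

For this fixed $m$, the strict inequality of Proposition 9 persists for $\lambda$ near $\lambda_0$. All the other estimates are uniform for $|\lambda|\le\Lambda$. The vector representing $u$, namely $\mathcal L^*D^{2m}v_o/\|D^mv_o\|^2$, is then uniformly bounded. Apply Lemma 3 with $w=e^{-m\beta}$, cover $\{|\lambda|\le\Lambda\}$ by finitely many such neighborhoods, and take the largest $m$. This gives
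$$
|c_x|\le C\,e^{m(\max_Z\beta-\beta(x))}\Big\|\sum_{y\in Z}c_yv_y\Big\|\qquad(x\in Z,\ |\lambda|\le\Lambda).\tag{3}
$$
The first claim follows from (1) and (3), since $\beta$ is Lipschitz and $|Z|\le Ce^{C\operatorname{diam}Z}$.

For the second, order $Z$ by increasing $\beta$, and apply (3) to the last point of each initial segment. By (1), the conditional variance of each point given its predecessors is at least $c\theta$. The determinant is the product of these variances. ∎

## 4 Heat and Matérn Kernels

We now apply this to the kernels with smoothness $\nu$ and length scale $\kappa$, where $\nu=\infty$ denotes the heat kernel.

### 4.1 Uniformity in the Hyperparameters

**Corollary 10.** For every $\delta>0$ there are $c,\alpha>0$ such that
$$
\sigma_{\min}(\mathbf K_Z)\ge c\,e^{-\alpha\operatorname{diam}Z},\qquad\det\mathbf K_Z\ge c^{|Z|}
$$
for all finite $\delta$-separated $Z$, all $\nu\in[1/2,\infty]$ and all $\kappa\ge1$. This holds for both the ordinary and the shifted Laplacian.

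*Proof.* The spectral measure has density proportional to $f(|\lambda|^2)$ with respect to the Plancherel measure, where
$$
f(t)=e^{-\kappa^2t/2}\qquad\text{or}\qquad f(t)=(2\nu/\kappa^2+|\rho|^2+t)^{-\nu-n/2}.
$$
The term $|\rho|^2$ is omitted in the shifted case (Azangulov et al., 2024, Section 4.2). The function $f_0(t)=(n+1+|\rho|^2+t)^{-(n+1)/2}$ also defines a finite measure. Comparing logarithmic derivatives shows that $f/f_0$ is non-increasing. After normalization, $f$ therefore gives the unit ball at least as much mass as $f_0$ does. Apply Theorem 4 with $\Lambda=1$. ∎

Heat kernels converge pointwise to $\pi^{(0)}$ as $\kappa\to\infty$ (Azangulov et al., 2024, Section 5.3.1). By the corollary, posteriors given noiseless data converge too, and the limiting variance is positive at every unobserved point.

### 4.2 The Rate Cannot Be Improved

One might hope that a large enough separation gives a bound independent of $|Z|$. It does not. For lattice orbits and simple $G$, a qualitative form of this follows from Cowling and Steger (1991). We give a rate, for arbitrary nets.

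**Theorem 11.** Let $Z\ni o$ be $\delta$-separated and $r$-dense, for any $\delta,r>0$. Let $Z_R$ be its part within distance $R$ of $o$. Under the kernel $\pi^{(0)}$, the conditional variance at $o$ given $Z_R\setminus\{o\}$ is at most $Ce^{-cR}$. Consequently there are $0<a\le b$ such that, for the heat kernel and all large $R$,
$$
|Z_R|^a\le\sup_{\kappa\ge1}\operatorname{cond}(\mathbf K_{Z_R})\le|Z_R|^b .
$$

*Proof.* Appendix A. ∎

## 5 Examples

### 5.1 Hyperbolic Space

Data in hyperbolic space often come from unbalanced trees, whose diameter can be as large as the number of points. Here we can replace the diameter by $\log|Z|$, and also remove all dependence on the kernel.

**Theorem 12.** For every $n\ge2$ and $\delta>0$ there are $c,\alpha>0$ such that
$$
\sigma_{\min}(\mathbf K_Z)\ge c\,|Z|^{-\alpha}
$$
for every finite $\delta$-separated $Z\subset\mathbb H_n$ and every tempered kernel.

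*Proof.* Appendix A. ∎

Some hypothesis on the kernel is necessary, because the constant kernel is stationary.

The proof uses the ball model, where $o=0$, $B$ is the unit sphere of $\mathbb R^n$, and
$$
v_y(b)=\Big(\frac{1-|y|^2}{|y-b|^2}\Big)^{s},\qquad s=\frac{n-1}2+i\lambda.
$$
The functions of Section 3 decay rapidly in one direction. We need them to decay in two: towards the root of the tree, and towards its heaviest branch. This follows the idea of the heavy path decomposition (Sleator and Tarjan, 1983).

**Proposition 13.** There is $C_0\ge1$, depending only on $n$, such that for all $\delta,L>0$ and integers $m_0\ge1$ there is an $m_1$ with the following property. For each $\lambda\in\mathbb R$ there is an integer $m\in[m_0,m_1]$ such that, for every $\delta$-separated $Z\ni o$ and all distinct $e_1,e_2\in B$, some function $u(y)=\langle v_y,\psi\rangle$ with $\|\psi\|\le C_0^m$ satisfies:

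(a) $u(o)=1$, and $|u(y)|\le e^{-m^2}$ for $y\in Z$ with $0<\operatorname{dist}(o,y)\le L$;

(b) $|u(y)|\le\big(C_0\min_i|y-e_i|\big)^m\,\pi^{(0)}(y)$ for all $y$.

*Proof.* Appendix A. ∎

### 5.2 Symmetric Positive Definite Matrices

The unit-determinant positive definite matrices form the space $\mathrm{SL}(d)/\mathrm{SO}(d)$. Here $D$ is explicit. It is the symmetrization of
$$
\xi\mapsto\det(\mathbf e,\xi\mathbf e,\dots,\xi^{d-1}\mathbf e)^2,
$$
where $\mathbf e$ is the first coordinate vector. The full space $\mathrm{SPD}(d)$ has an additional flat factor, given by the determinant.

**Corollary 14.** Fix $d\ge2$ and $\delta>0$. The bounds of Corollary 10 hold on $\mathrm{SPD}(d)$ whenever the matrices $\mathbf S/\det(\mathbf S)^{1/d}$, for $\mathbf S\in Z$, are at pairwise distance at least $\delta$.

*Proof.* Each spherical function is the product of one on $\mathrm{SL}(d)/\mathrm{SO}(d)$ and a character of the flat factor. The character conjugates the kernel matrix by a diagonal unitary, which preserves eigenvalues. The proof of Corollary 10 then applies. ∎

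Separation in $\mathrm{SPD}(d)$ itself is not enough, since the heat kernel between two proportional matrices tends to one as $\kappa\to\infty$.

## 6 Conclusion

On symmetric spaces of non-compact type, kernel matrices of separated points do not degenerate as the length scale grows. Their worst-case condition number is polynomial in the number of points. We proved this for points filling a ball in any such space, and for arbitrary points and tempered kernels in hyperbolic space. We have not determined the optimal exponents, and our proofs give no numerical values for them. Whether Theorem 12 holds in higher rank remains open.

## Appendix A. Proofs

Each $Y\in\mathfrak g$ maps $\mathcal F_t$ into $\mathcal F_{t+C}$, because tensoring with $\mathfrak g$ shifts highest weights of $H$ by a bounded amount. As a first-order operator, $Y$ has norm at most $C(1+t)|Y|$ on $\mathcal F_t$ when $|\lambda|\le\Lambda$. Hence
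$$
U_jv_o\subseteq\mathcal F_{Cj},\qquad\|Y_1\cdots Y_jv_x\|\le C^jj!\,|Y_1|_x\cdots|Y_j|_x .\tag{4}
$$

**Proof of Proposition 5.** We first show that $v_y\notin V_o$ for $y\ne o$. Write $y=go$, with $g$ a transvection through $o$. Let $e$ be a unit vector in the top exterior power of $\mathfrak n$. Then
$$
|v_y(hM)|^{-4}=|\operatorname{Ad}(g^{-1}h)e|^2,
$$
which is $H$-finite. Suppose $v_y$ is $H$-finite. Along each one-parameter subgroup of $H$, the functions $|v_y|^4$ and $|v_y|^{-4}$ are then positive finite sums of imaginary exponentials, with product one. Comparing extreme frequencies shows that both are constant. As $H$ is connected, $|v_y|\equiv1$. Thus $T_0(g)$ fixes $1$, and $\pi^{(0)}(g^jo)=1$ for all $j$. This contradicts Result 2(c).

It follows that $\Omega_y$ has no eigenvector in $V_o$. Indeed, an eigenvector $f$ lies in $V_y$, so Result 2(a) would give $v_y\in Uf\subseteq V_o$. Hence every non-zero polynomial in $\Omega_y$ is injective on $V_o$.

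Let $y_1,\dots,y_J$ be the points to be removed. Their number is bounded in terms of $\delta$ and $L$. Put $\mathcal L_0=1$ and $\mathcal L_j=p_j(\Omega_{y_j})\mathcal L_{j-1}$. Here $l_{j-1}$ is the degree of $\mathcal L_{j-1}$, and $p_j$ is the monic polynomial whose roots are the eigenvalues of $\Omega$ on $\mathcal F_{Cl_{j-1}}$. By (4), $\mathcal L_Jv_{y_j}=0$ for every $j$, while $\mathcal L_Jv_o\ne0$ by injectivity.

The polynomials $p_j$ do not depend on the points. So $\mathcal L_J$ and $\|\mathcal L_Jv_o\|$ are continuous on the compact set of parameters $\delta\le\operatorname{dist}(o,y_j)\le L$, $|\lambda|\le\Lambda$. The former is therefore bounded, and the latter is bounded below. Choose a polynomial $p$ such that $p(\Omega)$ projects $\mathcal F_{2Cl_J}$ onto the constants. Then
$$
\mathcal L=\|\mathcal L_Jv_o\|^{-2}\,p(\Omega)\,\mathcal L_J^*\mathcal L_J
$$
has the required properties. ∎

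**Proof of Lemma 6.** After translation, $z=o$, $x=\exp(-Y')o$ and $y=\exp(Y'')o$. Let $\bar{\mathfrak n}$ be the sum of the negative root spaces. Then $|E|_y\le|E|$ for $E\in\mathfrak m+\mathfrak a+\mathfrak n$, and $|E'|_x\le|E'|$ for $E'\in\bar{\mathfrak n}$.

The map $(E',E)\mapsto\exp E'\exp E$ gives analytic coordinates near the identity. In them, the function $\Phi(g)=\langle T_\lambda(g)v_y,v_x\rangle$ equals
$$
\sum_{i,j\ge0}\frac{\langle E^iv_y,(-E')^jv_x\rangle}{i!\,j!}.
$$
By (4), it extends holomorphically to a fixed complex ball, where it is bounded by a constant. The quantity to be estimated is $Y_1\cdots Y_j\Phi$ at the identity, where the $Y_i$ act as left-invariant vector fields. Apply Cauchy's estimate $j$ times, shrinking the radius by $c/j$ each time. ∎

**Proof of Proposition 7.** Identify the symmetric algebra of $\mathfrak g$ with polynomials on $\mathfrak g$ through the Killing form. Let $\mathcal N\subset\mathfrak g_{\mathbb C}$ be the Zariski closure of $\operatorname{Ad}(N)\bar{\mathfrak n}$. It is an irreducible cone. Since the open Bruhat cell is dense, it is also the closure of $\operatorname{Ad}(G)\bar{\mathfrak n}=\operatorname{Ad}(G)\mathfrak n$. As $\mathbb C[\mathcal N]$ is a domain, the $\mathfrak a$-weights of $\mathbb C[\mathcal N]^N$ form a semigroup. We claim that it spans $\mathfrak a^*$.

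Suppose all these weights vanish on $Y\in\mathfrak a$. Rational invariants of a unipotent group on an irreducible affine variety are quotients of polynomial invariants, and they separate generic orbits (Popov and Vinberg, 1994, Theorems 2.3 and 3.3). So $\exp(tY)$ preserves generic $N_{\mathbb C}$-orbits, and $[Y,\xi]\in[\mathfrak n_{\mathbb C},\xi]$ for generic $\xi\in\mathcal N$. This condition is $N_{\mathbb C}$-invariant, so it holds for generic $\xi\in\bar{\mathfrak n}_{\mathbb C}$. Thus $Y+E$ centralizes $\xi$ for some $E\in\mathfrak n_{\mathbb C}$.

Let $\mathfrak q=(\mathfrak m+\mathfrak a+\bar{\mathfrak n})_{\mathbb C}$. A parabolic subgroup has a dense orbit on its nilradical (Richardson, 1974), so $[\mathfrak q,\xi]=\bar{\mathfrak n}_{\mathbb C}$ for generic $\xi$. The centralizer of $\xi$ is $[\mathfrak g_{\mathbb C},\xi]^\perp$, which is therefore contained in $\bar{\mathfrak n}_{\mathbb C}^\perp=\mathfrak q$. Hence $E=0$. A generic $\xi$ has a component in every negative root space, so $[Y,\xi]=0$ forces $Y=0$. This proves the claim.

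A spanning semigroup is not contained in finitely many hyperplanes, so one of its weights satisfies (c). By complete reducibility, a homogeneous invariant of this weight lifts to a homogeneous $N$-invariant polynomial $P$ on $\mathfrak g$ of the same weight. Let $D$ be the symmetrization of $|P|^2$. Properties (a)–(c) follow, as symmetrization commutes with $\operatorname{Ad}$. Up to sign, the principal symbol of $D$ is $|P|^2$ composed with the moment map of $T^*B$. This map has image $\operatorname{Ad}(G)\mathfrak n$, on which $P$ is not identically zero. This gives (d). ∎

**Proof of Lemma 8.** Translate by $NA$ so that $x=o$, and write $y=h\exp(Y)o$ with $h\in H$ and $Y\in\mathfrak a_+$. Let $\Diamond(Y)=\mathfrak a_+\cap(Y-\mathfrak a_+)$, a parallelepiped. The points $h\exp(Y')o$ with $Y'\in\Diamond(Y)$ lie between $x$ and $y$.

Give the finite-dimensional span of $\operatorname{Ad}(G)D$ an $H$-invariant norm with $\|D\|=1$. Put $e=\operatorname{Ad}(h^{-1})D$, and let $e_\zeta$ be its component of weight $\zeta\in\mathfrak a^*$. By (2),
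$$
\beta(h\exp(Y')o)=\log\|\operatorname{Ad}(\exp(-Y'))e\|=\max_\zeta\big(\log\|e_\zeta\|-\zeta(Y')\big)+O(1).
$$

Suppose the lemma fails with $c_1=1/i$ and $C=i$ for every $i$, with corresponding $Y^i$ and $e^i$. Testing the two endpoints shows that $t_i=|Y^i|\to\infty$. Along a subsequence, $Y^i/t_i\to Y$ and $t_i^{-1}\log\|e^i_\zeta\|\to b_\zeta\in[-\infty,0]$. The function $f=\max_\zeta(b_\zeta-\zeta)$ satisfies $f(0)=0$, and $f\ge f(Y)/2$ on $\Diamond(Y)$. Evaluating at $0$ and $Y$ gives
$$
f(Y)=0,\qquad f\ge0\ \text{ on }\Diamond(Y).\tag{5}
$$

Let $S=\{\zeta:b_\zeta=0\}$. The components of $e^i$ outside $S$ are at most $e^{-ct_i}$, and those in $S$ have size $e^{-o(t_i)}$. Apply the Łojasiewicz inequality to $\sum_{\zeta\notin S}\|e_\zeta\|^2$ on the compact analytic manifold $\operatorname{Ad}(H)D$. It gives a point of this manifold, exponentially close to $e^i$, whose components outside $S$ vanish. For large $i$, its set of weights is exactly $S$.

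By the Bruhat decomposition, every point of $\operatorname{Ad}(G)D$ is the image under $\operatorname{Ad}(N)$ of a non-zero vector of weight $w\eta$, for some $w\in W$. So $S$ contains some $w\eta$, and every element of $S$ is $w\eta$ plus a sum of positive roots. Therefore $f\ge-w\eta$ everywhere, with equality near the origin in $\mathfrak a_+$.

Write $Y=\sum_j\tau_j\omega_j$ with $\tau_j\ge0$. If $\tau_j>0$, then (5) gives $-(w\eta)(\omega_j)\ge0$, and Proposition 7(c) makes this strict. Since $Y\neq0$, we get $f(Y)\ge-(w\eta)(Y)>0$, contradicting (5). ∎

**Proof of Proposition 9.** By Proposition 7(d), there are smooth real functions $\chi,\varphi$ on $B$ such that $f_t=\chi e^{it\varphi}$ has $\|f_t\|=1$ and $\|Df_t\|\ge ct^q$ for large $t$. Its Sobolev norm of order $q+1$ is at most $Ct^{q+1}$. Projecting $f_t$ onto $\mathcal F_m$ therefore changes $Df_t$ by at most $Ct^{q+1}/m$. Taking $t$ to be a small multiple of $m$ gives a unit vector $f\in\mathcal F_m$ with $\|Df\|\ge cm^q$.

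As $D$ is symmetric, the sequence $\|D^jf\|$ is log-convex. Hence $\|D^mf\|\ge(cm^q)^m$.

Put $\phi=D^mf/\|D^mf\|$ and $\psi=D^m\phi\in\mathcal F_{Cm}$. By Result 2(b),
$$
\|D^mf\|=\langle f,\psi\rangle\le\|\psi\|\le Ce^{Cm}\sup_{\operatorname{dist}(o,x)\le R}|\langle D^mv_x,\phi\rangle|.
$$
By (2), $\|D^mv_x\|=e^{m\beta(x)}\|D^mv_o\|$. The right-hand side is thus at most $Ce^{Cm}\|D^mv_o\|$, which proves the claim. ∎

**Proof of Theorem 11.** Take $\lambda=0$. The conditional variance is the largest value of $u(o)^2$ over real functions $u(y)=\langle v_y,\psi\rangle$ with $\|\psi\|\le1$ which vanish on $Z_R\setminus\{o\}$. Fix such a $u$. Write $B(z,t)$ for a ball in $X$, and put $I(t)=\int_{B(o,t)}u^2$.

Both $u$ and $\pi=\pi^{(0)}$ are Laplace eigenfunctions with eigenvalue $-|\rho|^2$. So $f=u/\pi$ solves $\operatorname{div}(\pi^2\nabla f)=0$. Since $\pi$ is an average of positive plane waves, $|\nabla\log\pi|\le|\rho|$. Local elliptic estimates for $f$ are therefore uniform over $X$.

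The set $Z\setminus\{o\}$ is $r'$-dense for $r'=3r$. Let $z\in Z_R\setminus\{o\}$, and let $\bar f$ be the mean of $f$ on $B(z,r')$. Interior regularity and Poincaré's inequality on this ball give
$$
|\bar f|=|f(z)-\bar f|\le C\|f-\bar f\|_{L^2}\le C\|\nabla f\|_{L^2}.
$$
Thus $\int_{B(z,r')}u^2\le C\int_{B(z,r')}\pi^2|\nabla f|^2$. These balls have bounded overlap. Sum over $z$, and then apply Caccioppoli's inequality with a cutoff of slope $1/T$. For $t\le R-r'$, this yields
$$
I(t)\le C\int_{B(o,t+2r')}\pi^2|\nabla f|^2\le CT^{-2}I(t+2r'+T).
$$
Choose $T$ with $CT^{-2}\le1/2$ and iterate. Then $u(o)^2\le CI(1)\le Ce^{-cR}I(R)$.

By Minkowski's inequality, $\int_Hu(hy)^2\,\mathrm dh\le\pi(y)^2$. The radial volume density is at most $Ce^{2\rho(Y)}$, so Result 2(c) gives $I(R)\le CR^C$. This proves the first claim.

The conditional variance bounds $\sigma_{\min}$ from above, heat kernels converge to $\pi^{(0)}$, and $cR\le\log|Z_R|\le CR$ for large $R$. These facts give the lower bound on the condition number. Corollary 10 gives the upper bound. ∎

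**Proof of Proposition 13.** In this proof, $c$ and $C$ depend only on $n$.

*The operator.* Let $Y\in\mathfrak g$ generate translation along the geodesic from $e_2$ to $e_1$, scaled to have hyperbolic speed one at $o$. Let $\tau\le1$ be its speed on the geodesic. Its vector field is
$$
\xi(y)=\tfrac12(1+|y|^2)a-\langle a,y\rangle y+\mathbf Ay,
$$
where $|a|=1$ and $\mathbf A$ is antisymmetric. Invariance of the Killing form gives $\tau^2=1-\frac12\|\mathbf A\|_F^2$, so $\mathbf A$ is bounded. The field vanishes at $e_1$ and $e_2$, with derivatives $-\tau\mathbf I$ and $\tau\mathbf I$. On the sphere, $Yf=-\xi\cdot\nabla f+s\langle a,b\rangle f$.

Let $\mathcal L\in U_l$ satisfy $\mathcal Lv_o=v_o$, with $l\le m$. We specify it at the end, and write $C_{\mathcal L}$ for constants depending only on $n$, $l$ and a bound for $\mathcal L$. Put $p=m+l$, $\Sigma=|s|+p$ and
$$
\mathcal E=\prod_{j=0}^{p-1}\big(Y^2-\tau^2(s+j)^2\big),\qquad Q=\mathcal E1.
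$$
The function $Q$ is a polynomial of degree $2p$, with leading part $s(s+1)\cdots(s+2p-1)\langle a,b\rangle^{2p}$. Its top Fourier coefficient on a great circle through $a$ shows that $\|Q\|_\infty\ge(c\Sigma)^{2p}$.

*The test function.* Choose a spherical cap of fixed radius at distance at least $1/2$ from $e_1$ and $e_2$. Choose $0\le\chi\le1$ supported in it and equal to one on the concentric cap of half the radius, whose derivatives of order $j\le3p$ are at most $(Cp)^j$ (Hörmander, 1983, Theorem 1.4.2). The Remez and Bernstein inequalities on great circles give $\int\chi|Q|^2\ge c^p\|Q\|_\infty^2$. Define
$$
\phi=\frac{\chi Q}{\int\chi|Q|^2},\qquad\psi=(\mathcal E\mathcal L)^*\phi .
$$
Then $u(o)=\langle Q,\phi\rangle=1$. By Bernstein's inequality,$$
\|\nabla^j\phi\|_\infty\le C^p(Cp)^j\,\Sigma^{-2p}\qquad(j\le3p).
$$
Each first-order factor of $(\mathcal E\mathcal L)^*$ costs at most $C\Sigma$. Therefore
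$$
\|\psi\|_\infty+\|\nabla\psi\|_\infty\le C_{\mathcal L}C^m\Sigma^l,\qquad|u(y)|\le C_{\mathcal L}C^m\Sigma^l\,\pi^{(0)}(y).\tag{6}
$$

*Decay at the two ends.* Since $T_\lambda(g)v_y=v_{gy}$, elements of $\mathfrak g$ act on $v_y$ as vector fields in the variable $y$, with products reversed. So $R(y,b)=v_y(b)^{-1}(\mathcal E\mathcal Lv_y)(b)$ is obtained from the constant $1$ in two steps. First apply
$$
\prod_{j=0}^{p-1}\big(\hat\xi^{\,2}-\tau^2(s+j)^2\big),\qquad
\hat\xi=\xi\cdot\nabla_y-s\langle a,y\rangle-2s\frac{\langle\xi(y),y-b\rangle}{|y-b|^2},
$$
and then apply an operator of order at most $l$ in $y$.

The identity $\xi\cdot\nabla(1-|y|^2)=-\langle a,y\rangle(1-|y|^2)$ gives $\langle a,e_1\rangle=\tau$ and $\langle a,e_2\rangle=-\tau$. If a function vanishes to order $j$ at $e_1$ or $e_2$, then $\hat\xi$ multiplies its Taylor term of degree $j$ by $\mp\tau(s+j)$. The $j$th factor of the product therefore raises the order of vanishing to $j+1$. It follows that $R$ vanishes to order $p-l=m$ at both ends.

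For $b$ in the cap, all coefficients extend holomorphically to complex balls of fixed radius about the $e_i$. Cauchy's estimates give $|R|\le C_{\mathcal L}(C\Sigma)^{2p+l}$ on smaller balls. Now $u(y)=\int v_yR\,\overline\phi$, so the Schwarz lemma yields
$$
|u(y)|\le C_{\mathcal L}\Sigma^l\big(C\min_i|y-e_i|\big)^m\pi^{(0)}(y)\tag{7}
$$
near the ends. By (6), this holds everywhere.

*High frequencies.* Take $\mathcal L=1$ and $m=m_0$. Then (6) and (7) give the norm bound and (b), and $\psi$ is bounded in $C^1$ uniformly in $\lambda,e_1,e_2$. For $\delta\le\operatorname{dist}(o,y)\le L$, the phase $\log|y-b|^2$ has gradient bounded below outside any fixed neighborhoods of $b=\pm y/|y|$. Integration by parts shows that $u(y)\to0$ uniformly as $|\lambda|\to\infty$. Thus (a) holds for $|\lambda|>\Lambda$, with $\Lambda$ large enough.

*Low frequencies.* For $|\lambda|\le\Lambda$, take $\mathcal L$ from Proposition 5, which gives (a). Choose $m=m_1\ge\max(m_0,l)$ so large that $C_{\mathcal L}\Sigma^l\le2^m$. Then (6) and (7) give the remaining claims. ∎

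**Proof of Theorem 12.** Put $r=1/(12C_0^2)$, and choose $0<\varepsilon\le1/4$ with $2C_0^2(3/4)^{1/\varepsilon}\le1/2$. Fix $e_1\in B$. Let $|z-e_1|_x$ be the Euclidean distance between $z$ and $e_1$ after an isometry moves $x$ to the origin. Define
$$
S(x)=\sum_{z\in Z}|z-e_1|_x^{\varepsilon},\qquad w_x=S(x)^{m/(2\varepsilon)}.
$$
Here $m$ comes from Proposition 13, with $L$ and $m_0$ chosen below. For $x\in Z$ we have $1\le S(x)\le2|Z|$.

We verify the condition of Lemma 3 at a point of $Z$, which we move to $o$. The Möbius distortion formula reads
$$
|z-e_1|_y=\frac{\vartheta(y,z)\,|z-e_1|}{|y-e_1|},\qquad
\vartheta(y,z)=\frac{1-|y|^2}{\sqrt{|y-z|^2+(1-|y|^2)(1-|z|^2)}}\le2 .
$$
Let $\mathsf p$ be the probability measure on $Z$ proportional to $|z-e_1|^\varepsilon$, and put
$$
J(y)=\Big(\int\vartheta(y,z)^\varepsilon\,\mathrm d\mathsf p(z)\Big)^{1/\varepsilon}\le2.
$$
Then $w_y/w_o=(J(y)/|y-e_1|)^{m/2}$. Bounding the minimum in Proposition 13(b) by the geometric mean gives
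$$
|u(y)|\frac{w_y}{w_o}\le\gamma(y)^{m/2}\,\pi^{(0)}(y),\qquad\gamma(y)=C_0^2\,|y-e_2|\,J(y).\tag{8}
$$

If some open Euclidean ball of radius $r$ centered on the sphere has $\mathsf p$-mass above $1/2$, let $e_2\ne e_1$ be the center of such a ball. This is possible because the set of such centers is open. Otherwise take any $e_2\ne e_1$.

We claim that $\gamma(y)\le1/2$ whenever $\operatorname{dist}(o,y)>L$, for some $L$ depending only on $n$. Assume $1-|y|\le r/2$, and put $\hat y=y/|y|$. If $|\hat y-e_2|\le2r$, then $\gamma(y)\le6rC_0^2=1/2$. Otherwise, the open ball of radius $r$ about $\hat y$ has mass at most $1/2$, and $|y-z|\ge r/2$ outside it. Hence
$$
J(y)^\varepsilon\le2^{\varepsilon-1}+\big(4(1-|y|)/r\big)^\varepsilon\le3/4
$$
for $L$ large. The claim follows from the choice of $\varepsilon$.

Next, on the shell $2^{-j-1}<1-|y|\le2^{-j}$ we have $\vartheta(y,z)\le C/(1+2^j|y-z|)$. The points of $Z$ in this shell are $c\,2^{-j}$-separated in the Euclidean metric. So at most $Ct^{n-1}$ of them lie within distance $t2^{-j}$ of $z$, for $t\ge1$. Thus $\vartheta(y,z)^n$ has a uniformly bounded sum over each shell. By Jensen's inequality and Result 2(c),
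$$
\sum_{y\in Z}J(y)^n\pi^{(0)}(y)\le\max_{z\in Z}\sum_{y\in Z}\vartheta(y,z)^n\pi^{(0)}(y)\le C.
$$
For $m\ge2n$, the terms (8) with $\operatorname{dist}(o,y)>L$ therefore sum to at most $C2^{-m/2}$.

Boundedly many points remain, and each has $w_y/w_o\le(2e^L)^{m/2}$. By Proposition 13(a), they contribute at most $Ce^{-m^2}(2e^L)^{m/2}$. We can thus choose $m_0$, depending only on $n$ and $\delta$, so that the total is at most $1/2$ for all $m\ge m_0$.

Lemma 3 now gives, for every $\lambda\in\mathbb R$ and $x\in Z$,
$$
|c_x|\le2C_0^{m_1}\,(2|Z|)^{m_1/(2\varepsilon)}\Big\|\sum_{y\in Z}c_yv_y\Big\|.
$$
Squaring, summing over $x$ and applying (1) proves the theorem with $\alpha=1+m_1/\varepsilon$. ∎
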